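\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Conditions List}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\SMSE}{SMSE}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\UU}{\mathbb U}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bo}{\widehat\beta^{\,o}}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\et}{\widetilde e}
\newcommand{\kh}{\widehat\kappa}
\newcommand{\sh}{\widehat\sigma}

\title{\Large\bf Doubly Robust Feature Selection without Variance Outlier Detection: A Sharp Oracle Property}
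\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study high-dimensional linear models containing both mean-shift and variance-inflation outliers. Insolia, Chiaromonte, Li and Riani derive an oracle property for this setting from the exact detection of every outlier. We show that variance outliers need not be detected, and we determine the cost of not knowing them. The cost is governed by a leverage-weighted sum $\kappa$ of their inverse standard deviations. With $m$ clean cases and randomly placed outliers, detection requires $\kappa=o(1/m)$, whereas oracle efficiency is attainable if and only if $\kappa\to0$. The minimax relative excess of the standardized mean squared error over that of the weighted least squares oracle is an explicit function of $\kappa$, asymptotic to $\frac{4}{3\sqrt\pi}\kappa\log^{3/2}(1/\kappa)$. We also find the exact excess for individual variance profiles, and attain it without knowing the profile or the error scale. The upper bounds allow fixed designs, exponentially many features, nearly linear sparsity, mean-shift outliers of arbitrary leverage, and a vanishing proportion of clean cases.
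\end{abstract}

\noindent{\it Keywords:} Mean-shift outliers; Minimax risk; Oracle property; Variable selection; Variance-inflation outliers.

\section{Introduction}

A natural benchmark for a robust feature selection method is an oracle that knows the relevant features, the contaminated cases and their variances. An oracle property says that a feasible estimator is asymptotically as good as this benchmark. One would like to know when this is possible, and how large the remaining gap must be.

In the \emph{mean-shift outlier model} (MSOM) a contaminated error has a non-zero mean. In the \emph{variance-inflation outlier model} (VIOM) its variance is multiplied by some $v_i>1$ \citep{cook}. \citet{insolia} combine the two in a sparse linear model. Their main result (their Theorem~3) is a doubly robust strong oracle property: asymptotic unbiasedness, optimal mean squared error (MSE) and asymptotic normality, relative to the \emph{weighted least squares} (WLS) oracle. Its remainder terms are proportional to the probability of misclassifying at least one feature or case, so it is informative when every VIOM outlier is detected. This is very demanding, because an error with a large variance can be small by chance. If a fixed proportion $\epsilon$ of $n$ cases has inflation $v$, detection requires $v/n^2\to\infty$.

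Here we remove the detection requirement and find the exact remainder. We construct an estimator that:
(i) selects the relevant features and removes all MSOM outliers;
(ii) has the three oracle properties without detecting VIOM outliers; and
(iii) has the smallest possible excess MSE over the oracle, including the leading constant.
In the example above, oracle efficiency holds when $v\to\infty$, however slowly, and is impossible for fixed $v>1$. The optimal relative excess is asymptotic to
\[
\frac13\sqrt{\frac2\pi}\;\frac{\epsilon}{1-\epsilon}\;\frac{(\log v)^{3/2}}{\sqrt v}.
\]

Earlier work on unknown error variances gives either rates of convergence or the limit of a risk ratio. When that limit is one, neither determines the excess. Our bounds on the excess match up to a factor $1+o(1)$, and the minimax bounds do so even when it is much smaller than $1/n$. We know of no earlier result of this precision for the VIOM.

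Section~\ref{sec:back} reviews related work. Section~\ref{sec:prop} presents a 3-step procedure, the main result (Theorem~\ref{thm:main}) and the matching lower bounds (Theorem~\ref{thm:low}). Section~\ref{sec:final} discusses limitations. All proofs are in the Supplementary Material.

\section{Background}\label{sec:back}

Two lines of work are closest to ours. We review them in turn and credit the ideas that we borrow.

\subsection{Oracle Properties under Contamination}

Adaptive reweighting combines a high breakdown point with full efficiency at the uncontaminated Gaussian model \citep{gervini}. In high dimensions, \citet{loh} shows that penalized robust $M$-estimators can coincide with the same $M$-estimator computed on the true support. That benchmark does not know the outliers. \citet{liu} obtain error rates for sparse regression under both oblivious and adversarial contamination. Like them and \citet{pensia}, we screen the rows of the design before fitting a robust loss. Our design condition is related to the spreadness condition of \citet{dorsi}.

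Our model and benchmark are those of \citet{insolia}, but our estimator and design conditions are different. Their Condition~3(A) bounds from below the smallest eigenvalue of a principal submatrix of a projection, divided by the number of non-MSOM cases. As printed, this cannot hold in large samples that contain a VIOM outlier. We therefore compare our assumption on VIOM outliers with what any argument based on their detection requires (Proposition~\ref{prop:det}). Their proof also treats estimated weights as deterministic given the selected model, whereas our bounds account for all estimated quantities.

\subsection{Regression with Unknown Error Variances}

For a fixed error density, adaptive estimators attain the inverse Fisher information to first order \citep{bickel}. Least informative mixtures were studied by \citet{collins}, and higher-order MSE expansions for location $M$-estimators on shrinking neighborhoods by \citet{ruck}. For arbitrary unknown variances, \citet{cv} and \citet{han} obtain nearly optimal rates for a common mean, and \citet{cs} do so for regression with random designs. These results cover heavier contamination than ours, but determine the risk only up to logarithmic factors.

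The weights in our last step are not new. They are a limiting form of the posterior weights of \citet{box}, and they arise from the improper constant density of \citet{hennig} and \citet{coretto}. We calibrate them by a rule in the spirit of \citet{lepski}. Our lower bound combines the missing information identity \citep{louis} with the integration by parts behind the van Trees inequality \citep{gill}.

\section{Our Proposal}\label{sec:prop}

Let $x_1,\dots,x_n\in\mathbb R^p$ be deterministic, and let
\begin{equation}\label{eq:model}
y_i=x_i^T\beta+\phi_i+\eps_i,\qquad \eps_i\sim N(0,\sigma^2v_i)\ \text{ independently}.
\end{equation}
The cases are partitioned into unknown sets $\cC$ (clean), $\cV$ (VIOM) and $\cM$ (MSOM). Here $v_i>1$ on $\cV$, $v_i=1$ elsewhere, and $\phi_i=0$ outside $\cM$. The partition, shifts and variances are deterministic and may depend on the design. Put $\cN=\cC\cup\cV$, $m=|\cC|$ and $L=\log n$. Let $\cS$ be the support of $\beta$, let $s=|\cS|\ge1$, and let $z_i$ be the restriction of $x_i$ to $\cS$. Everything may vary with $n$, and limits are taken as $n\to\infty$.

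The \emph{doubly robust oracle} $\bo$ vanishes outside $\cS$ and satisfies
\[
\bo_\cS=\Sigma^{-1}\sum_{i\in\cN}v_i^{-1}z_iy_i,\qquad \Sigma=\sum_{i\in\cN}v_i^{-1}z_iz_i^T .
\]
Write $\|u\|_\Sigma^2=u^T\Sigma u$. The \emph{standardized MSE} of an estimator $b$ is
\[
\SMSE(b)=E\|b_\cS-\beta_\cS\|_\Sigma^2/(\sigma^2s),
\]
so that $\SMSE(\bo)=1$.

A \emph{variance profile} is a finite measure $\mu$ on $[1,\infty)$ with $\int v^{-1}d\mu=1$. The profile of \eqref{eq:model} is $\mu=\sum_{i\in\cN}c_i\delta_{v_i}$, where $c_i=z_i^T\Sigma^{-1}z_i/s$. Let $\varphi_v$ be the $N(0,v)$ density, $\varphi=\varphi_1$ and $\varphi_*=\varphi(0)$. For a profile $\mu$, put $f=\int\varphi_v\,d\mu$ and
\[
\cI(\mu)=\int\frac{f'^2}{f},\qquad \Delta(\mu)=\frac1{\cI(\mu)}-1,\qquad \kappa(\mu)=\int_{v>1}v^{-1/2}\,d\mu .
\]
We will show that $\Delta$ is the optimal excess over the oracle. When the leverages are comparable and the clean cases carry most of the oracle's information, $\kappa$ is of order $m^{-1}\sum_{\cV}v_i^{-1/2}$. To relate $\Delta$ to $\kappa$, define $\ell_k=\log(e+1/k)$ and
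\[
w_k(t)=\frac1{1+ke^{t^2/2}},\qquad a(k)=\int t^2w_k(t)\varphi(t)\,dt,\qquad r(k)=\frac1{a(k)}-1 .
\]

\begin{proposition}[Size of the excess]\label{prop:size}
As $k\to0$, $r(k)\sim\frac4{3\sqrt\pi}\,k\log^{3/2}(1/k)$. For profiles with $\kappa$ bounded and $\mu\{1\}$ bounded away from zero, there is $c>0$ such that:
\begin{enumerate}
\item $c\le\cI\le1$. If $\mu$ has no mass in a fixed interval $(1,v_0)$ with $v_0>1$, then $\Delta\ge c\kappa$.
\item If $\mu\{1\}\to1$, then $\Delta\le\{1+o(1)\}r(\kappa)$.
\item Equality holds in part~2 if also $\ell_\kappa\int_{v>1}v^{-3/2}d\mu=o(\kappa)$. This is so when $\kappa$ is bounded away from zero, and when the smallest inflation divided by $\ell_\kappa$ diverges.
\end{enumerate}
\end{proposition}

The procedure uses a sparsity bound $\bar s$ and a constant $K\ge2$ that bounds the quantities in the conditions below. We set $B=6K+12$, take $A_0$ sufficiently large given $K$, and take $A$ sufficiently large given $A_0$. ``With high probability'' means with probability $1-O(n^{-B})$. If any step is undefined, the procedure returns zero.

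\subsection{Step 1: Feature Selection and MSOM Removal}

Let $\UU$ be the set of unit vectors with at most $2\bar s$ non-zero entries. The excess leverage of a set $I$ of rows is
\[
Q(I)=\sup_{u\in\UU}\sum_{i\in I}\{(x_i^Tu)^2-KL\}_+ .
\]
Choose a set of rows $R$ minimizing $|R^c|+L^7Q(R)$. It depends only on the design. With the shifted bisquare loss $\rho(t)=-(1-t^2)_+^3$ and $\lambda=A_0\log(np)$, let
\begin{equation}\label{eq:step1}
\bt=\operatorname*{arg\,min}_{\|b\|_0\le\bar s}\ \sum_{i\in R}\rho(y_i-x_i^Tb)+\lambda\|b\|_0 .
\end{equation}
Let $\widehat\cS$ be its support, $\widehat z_i$ the restriction of $x_i$ to $\widehat\cS$, and $\et_i=y_i-x_i^T\bt$. Put $\widehat m=\#\{i\in R:|\et_i|\le1\}$ and $\tau=A_0\sqrt L$. Among all $n$ cases, we retain
\[
H=\{i:\ \|\widehat z_i\|_2^2\le\widehat m,\ |\et_i|\le\tau\}.
\]

\begin{condition}[Design and signals]\label{cond1}\leavevmode
\begin{enumerate}
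\item[A.] \underline{Dimension}: $s\le\bar s$ and $\bar s\log(np)+Q(\cN)\le mL^{-14}$.
\item[B.] \underline{Design}: for every $u\in\UU$,
\[
\#\{i\in\cC:|x_i^Tu|\ge1/K\}\ge|\cM|+m/K,\qquad \sum_{i\in\cN}\frac{1+(x_i^Tu)^2}{\sqrt{v_i}}\le Km .
\]
\item[C.] \underline{Signals}: $1/K\le\sigma\le K$; $A\sqrt{\log(np)/m}\le|\beta_l|\le n^K$ for $l\in\cS$; and $|\phi_i|\ge A\sqrt L$ for $i\in\cM$.
\end{enumerate}
\end{condition}

\noindent
Nothing is assumed about the rows in $\cM$. If the other rows are drawn from a well-conditioned Gaussian law, (A) and (B) hold when $\bar s\log(np)=o(mL^{-14})$, $|\cM|\le(1-c)m$ and $\sum_\cV v_i^{-1/2}=O(m)$; see Appendix~B.3. In particular, $m/n$ may tend to zero.

\begin{theorem}[Selection and MSOM removal]\label{thm:sel}
Under Conditions List~\ref{cond1}, the following hold with high probability, with $C$ depending only on $K$.
\begin{enumerate}
\item Selection: $\widehat\cS=\cS$.
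\item Uniform accuracy: $\|\bt-\beta\|_\infty\le C\sqrt{L/m}$, and $|x_i^T(\bt-\beta)|\le C\|z_i\|_2\sqrt{L/m}$ for all $i\le n$.
\item MSOM removal: $\cC\subseteq H=\{i\in\cN:|\et_i|\le\tau\}$.
\end{enumerate}
If moreover $\sqrt L\sum_\cV v_i^{-1/2}\to0$, then $P(H=\cC)\to1$.
\end{theorem}

\subsection{Step 2: VIOM Calibration}

The last condition in Theorem~\ref{thm:sel} is severe. Up to the factor $\sqrt L$, no detection rule avoids it.

\begin{proposition}[Limits of VIOM detection]\label{prop:det}
Let $\cM=\emptyset$, and let the $v_i$ be i.i.d.\ with $E(v_i^{-1/2};v_i>1)\le KP(v_i=1)$. There is $c=c(K)>0$ such that every rule $\widehat\cV$, even one that knows $\beta$ and $\sigma$, satisfies
$P(\widehat\cV=\cV)\le\exp(-c\,E\sum_{\cV}v_i^{-1/2})$.
\end{proposition}

We therefore estimate only the aggregate effect of the VIOM outliers left in $H$. Derivatives of $\varphi$ integrate to zero, so they nearly cancel the contribution of widely spread errors. Define
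\[
\check\sigma^2=-\frac{3\sum_H\varphi''(\et_i)}{\sum_H\varphi^{(4)}(\et_i)}-1,\qquad
\sh^2=\frac{\lceil L\check\sigma^2\rceil+1}{L},\qquad
\widehat\Sigma=-\frac{(1+\sh^2)^{3/2}}{\varphi_*}\sum_{i\in H}\varphi''(\et_i)\widehat z_i\widehat z_i^T ,
\]
and $\widehat c_i=\widehat z_i^T\widehat\Sigma^{-1}\widehat z_i/|\widehat\cS|$. The function $\gamma_k(t)=(1+t^2)w_k(t)^2\{1-w_k(t)\}^2$ is concentrated where $w_k$ passes from one to zero. We compare the residuals in that zone with a Gaussian density on a flat background:
\[
T(k)=\sum_{i\in H}\widehat c_i\,\gamma_k(\et_i/\sh),\qquad \theta(k)=\int\gamma_k\,(\varphi+k\varphi_*).
\]
Let $\kh$ be the largest $k\in[k_0,K^4]$ with $T(k)\ge\theta(k)$, or $k_0$ if there is none. A deterministic floor $k_0$ is \emph{admissible} if $L^3\max_\cN c_i\le k_0\to0$. The \emph{default} floor is $1/(|\widehat\cS|L^2)$. Under Conditions List~\ref{cond1} it equals the admissible value $1/(sL^2)$ with high probability, and we identify the two.

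\begin{condition}[VIOM information]\label{cond2}
\[
\omega:=\frac1m\sup_{u\in\UU}\sum_{i\in\cV}\frac{1+(x_i^Tu)^2}{v_i}\longrightarrow0 .
\]
\end{condition}

\noindent
Given Conditions List~\ref{cond1}, this holds if $\min_\cV v_i\to\infty$ at any speed. It also holds for arbitrary inflations if $|\cV|=o(m/L)$.

\begin{theorem}[VIOM calibration]\label{thm:cal}
Under Conditions Lists~\ref{cond1} and~\ref{cond2}, with an admissible floor, the following hold with high probability. The $o(1)$ terms have deterministic bounds.
\begin{enumerate}
\item Scale and leverages: $\sh$ takes one of two deterministic values in $[\sigma,\sigma+o(1)]$, and $\widehat c_i=\{1+o(1)\}c_i$ uniformly on $H$.
\item Contamination level: $\kh\le\{1+o(1)\}\max(\kappa,k_0)$ and $\kh=\kappa+o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Step 3: Weighted Estimation}

Among vectors $b$ supported in $\widehat\cS$ with $\|b-\bt\|_2\le L^{-3}$, minimize
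\begin{equation}\label{eq:step3}
-\sh^2\sum_{i\in H}\log\left[\kh+\exp\left\{-\frac{(y_i-x_i^Tb)^2}{2\sh^2}\right\}\right].
\end{equation}
This gives the weight $w_{\kh}(t)$ to a case with standardized residual $t$. Our estimator $\bh$ is the minimizer, with its entries clipped to $[-2n^K,2n^K]$.

\begin{theorem}[Sharp doubly robust oracle property]\label{thm:main}
Under Conditions Lists~\ref{cond1} and~\ref{cond2}, with an admissible floor, there is a sequence
\begin{equation}\label{eq:En}
\mathcal E_n=\{1+o(1)\}\Delta(\mu)+o(\kappa+k_0\ell_{k_0})\ \le\ \{1+o(1)\}r(\kappa)+o(k_0\ell_{k_0})
\end{equation}
such that $\bh$ achieves:
\begin{enumerate}
\item Asymptotic unbiasedness: $\|E\bh-\beta\|_2=o(n^{-K})$.
\item Optimal MSE: $\SMSE(\bh)\le1+\mathcal E_n$, and $E\|\bh-\beta\|_2^2\le(1+K^4\mathcal E_n)\,E\|\bo-\beta\|_2^2$.
\item Asymptotic normality: $E\|\bh_\cS-\bo_\cS\|_\Sigma^2\le\sigma^2s\,\mathcal E_n$. Hence, for the default floor and $s\,r(\kappa)\to0$, the vector $\Sigma^{1/2}(\bh_\cS-\beta_\cS)/\sigma$ is the sum of a $N(0,I_s)$ vector and a remainder whose Euclidean norm tends to zero in mean square.
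\end{enumerate}
If $\kh$ is replaced by a deterministic $k\in[\max(\kappa,n^{-K}),K^4]$, the bounds in parts 1--3 hold with $\mathcal E_n=\{1+o(1)\}r(k)$.
\end{theorem}

\noindent
Thus $\bh$ has the oracle's MSE whenever $\kappa\to0$, and for fixed $s$ it then also has the oracle's limit law. Consider the regime $\sum_\cV v_i^{-1/2}\to0$ that detection requires. There Conditions List~\ref{cond2} is automatic, and $\kappa\le\max_\cN c_i=O(L^{-14}/s)$ gives $s\,r(\kappa)\to0$. So, under Conditions List~\ref{cond1}, the three conclusions of \citet[Theorem~3]{insolia} hold throughout that regime, for every $s\le\bar s$. The present theorem also covers samples in which the number of undetectable outliers diverges.

\subsection{Optimality}

Fix $K_0\ge2$. Call a design \emph{regular} if, with $K_0$ in place of $K$ and all $n$ cases clean, Condition~\ref{cond1}(B) holds and $\bar s\log(np)+Q(\{1,\dots,n\})\le nL^{-16}$. We take $K$ sufficiently large given $K_0$.

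For the first two parts below, let $\sigma=1$ and $\cM=\emptyset$. Fix $\cS$ with $s\le\bar s$, and let $\beta_\cS$ range over $[n^K/2,n^K]^s$. Let $\mu_0$ be a profile on $\{1\}\cup[1+1/K_0,n^{3K_0}]$ with total mass $|\mu_0|\le L$, $\mu_0\{1\}\ge1/K_0$ and $n^{-K_0}\le\kappa(\mu_0)\le K_0$. Draw the $v_i$ independently from $\mu_0/|\mu_0|$, and write $E_v$ for the average over this draw. Put $\bar\Sigma=E_v\Sigma$ and $\bar c_i=z_i^T\bar\Sigma^{-1}z_i/s$.

\begin{theorem}[Exact cost of unknown outliers]\label{thm:low}
On every regular design the following hold.
\begin{enumerate}
\item Lower bound for each profile: every estimator $b$, even one that knows $\cS$, $\sigma$ and $\mu_0$, satisfies
\[
\sup_\beta E_v\SMSE(b)\ge1+\{1-o(1)\}\Delta(\mu_0).
\]
Some estimator has $\sup_\beta E_v\SMSE\to1$ if and only if $\kappa(\mu_0)\to0$.
\item Adaptive attainment: if $\mu_0\{1\}\to1$ and $2L^3\max_i\bar c_i\le k_0\le\kappa(\mu_0)/L$, then
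\[
\sup_\beta E_v\SMSE(\bh)=1+\{1+o(1)\}\Delta(\mu_0).
\]
\item Minimax excess: let $\Theta(k)$ consist of all $(\beta,\sigma,\phi,v)$ that satisfy Conditions List~\ref{cond1}, $\omega\le L^{-1/2}$ and $\kappa\le k$. Uniformly for $2n^{-K_0}\le k\le K_0$,
\[
\inf_b\sup_{\Theta(k)}\SMSE(b)=1+\{1+o(1)\}r(k).
\]
\end{enumerate}
\end{theorem}

\noindent
For Gaussian designs $\max_i\bar c_i=O(L^2/n)$. The single choice $k_0=L^6/n$ is then optimal in part~2 for all profiles with $\kappa(\mu_0)\ge L^7/n$.

\section{Final Remarks}\label{sec:final}

The doubly robust oracle property does not depend on detecting variance outliers. It depends on their aggregate density near zero, which $\kappa$ measures, and the optimal excess MSE is $1/\cI(\mu)-1$.

The results have some limitations. Step~1 is combinatorial, like the first step of \citet{insolia}, and we claim no efficient algorithm for it. The theory is asymptotic, and we did not optimize the powers of $\log n$. The exact constant concerns the standardized MSE; for the Euclidean MSE our bound on the excess loses a constant factor. When $\kappa$ is below the admissible floors, our minimax estimator uses a known bound on $\kappa$. Finally, we do not label discarded cases by type. No method can do so throughout our parameter space, since a VIOM error with very large variance is a mixture of MSOM errors, almost all with large shifts.

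\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical Results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The integrals and the four lemmas used below are proved in Appendix~B. Positive constants $c,C$ may change from line to line, and $n$ is large. Each deviation bound holds with any fixed exponent in place of $B$ after enlarging $C$, so we may take unions over polynomially many events. Write $f_\cV=\int_{v>1}\varphi_v\,d\mu$. This function is even, non-increasing in $|t|$, and at most $\kappa\varphi_*$. Conditions List~\ref{cond1} implies
\begin{equation}\label{eq:basic}
\begin{gathered}
K^{-3}mI_s\preceq\sum_{\cC}z_iz_i^T\preceq\Sigma\preceq KmI_s,\qquad |\cM|\le m,\qquad \kappa\le K^4,\\
1-\mu\{1\}\le K^3\omega,\qquad \max_\cN\|z_i\|_2^2\le CmL^{-14},\qquad 1/n\le\max_\cN c_i\le CL^{-14}/s .
\end{gathered}
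\end{equation}
For a $2\bar s$-sparse vector $u$, call row $i$ \emph{exceptional} if $(x_i^Tu)^2>2KL\|u\|_2^2$. By the definition of $Q$, the set $I_u$ of exceptional rows in $I$ satisfies
\begin{equation}\label{eq:exc}
|I_u|\le Q(I)/(KL),\qquad \sup_{h\in\UU}\sum_{i\in I_u}(x_i^Th)^2\le2Q(I).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The asymptotics of $r$ are derived in Appendix~B.1. The case $\kappa=0$ is trivial. Put $j=1-\cI$, so that $\Delta=j/(1-j)$. Expanding the square gives
\begin{equation}\label{eq:jmin}
\min_\psi\iint\{\psi(t)-t/v\}^2\varphi_v(t)\,dt\,d\mu=\min_\psi\Big(\int\psi^2f+2\int\psi f'+1\Big)=j .
\end{equation}
Hence $\cI\le1$. Since $|f'|\ge\mu\{1\}|\varphi'|$ and $f\le(1+\kappa)\varphi_*$, also $\cI\ge c$.

For fixed $t$ put $d_v=t(1-1/v)$. The pointwise minimum in \eqref{eq:jmin} is $\int d_v^2\varphi_vd\mu-(\int d_v\varphi_vd\mu)^2/f$. As $d_1=0$, Cauchy--Schwarz bounds this below by $(1-f_\cV/f)\int d_v^2\varphi_vd\mu$. Moreover $1-f_\cV/f=\mu\{1\}\varphi/f\ge\mu\{1\}w_\kappa$. Therefore
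\begin{equation}\label{eq:jlow}
j\ge\mu\{1\}\iint t^2w_\kappa(t)(1-1/v)^2\varphi_v(t)\,dt\,d\mu .
\end{equation}
Restricting the integral to $|t|\le1$ proves part~1.

For part~2 take $\psi=tw_\kappa$ in \eqref{eq:jmin}. For $v>1$ use $(\psi-t/v)^2\le\psi^2+t^2/v^2$. By \eqref{eq:a},
\[
j\le\int(\psi-t)^2\varphi+\kappa\varphi_*\int\psi^2+1-\mu\{1\}=1-a(\kappa)+1-\mu\{1\}.
\]
The term $1-\mu\{1\}$ tends to zero and is at most $\kappa$. It is therefore negligible relative to $1-a(\kappa)\asymp\kappa\ell_\kappa^{3/2}$.

For part~3 insert $(1-1/v)^2e^{-t^2/(2v)}\ge1-(2+t^2/2)/v$ in \eqref{eq:jlow}. By \eqref{eq:mom} and \eqref{eq:a},
\[
j\ge\mu\{1\}\{1-a(\kappa)\}\Big(1-C\ell_\kappa\kappa^{-1}\int_{v>1}v^{-3/2}d\mu\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
In this proof $c$ and $C$ depend only on $K$. With high probability $|\eps_i|\le C\sqrt L$ on $\cC\cup\cM$.

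\emph{Screening.} The set function $Q$ is subadditive. Comparing $R$ with $R\cup\cN$ and with $\cN$ gives, respectively,
\begin{equation}\label{eq:R}
|\cN\setminus R|\le L^7Q(\cN)\le mL^{-7},\qquad Q(R)\le|\cM|L^{-7}+Q(\cN)\le2mL^{-7}.
\end{equation}
In particular, $\|z_i\|_2^2\le CmL^{-7}$ on $R$.

\emph{Localization.} Let $F$ be the criterion in \eqref{eq:step1}. The function $-\rho$ is an average of indicators of intervals $[-h,h]$ with $h\le1$. For any $b$, the expected number of cases with $|y_i-x_i^Tb|\le1$ is at most $C\sum_{i\le n}v_i^{-1/2}\le Cm$. By Lemma~\ref{lem:count}, with high probability $|F(b)-EF(b)|\le CmL^{-7}$ for all $\bar s$-sparse $b$.

The function $x\mapsto-E\rho(\eps_i+x)$ is even and non-increasing in $|x|$. Denote it by $g$ when $v_i=1$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
E\rho''(\eps_i)=E\{\eps_i\rho'(\eps_i)\}/(\sigma^2v_i)\ge c\,1\{v_i=1\}.
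\end{equation}
Thus $g(0)-g(x)\ge c\min(x^2,1)$. Also $g(x)\le P\{|N(0,\sigma^2)|\ge|x|-1\}$.

Let $b=\beta+u$ be feasible with $F(b)\le F(\beta)$. The VIOM cases contribute a non-negative amount to $EF(b)-EF(\beta)$, and $\lambda s\le mL^{-7}$. Using \eqref{eq:R} and Condition~\ref{cond1}(B), we get
\begin{equation}\label{eq:loc}
\Big(|\cM|+\frac mK\Big)\Big\{g(0)-g\Big(\frac{\|u\|_2}K\Big)\Big\}\le\sum_{\cC}\{g(0)-g(x_i^Tu)\}\le\sum_{\cM\cap R}g(\phi_i-x_i^Tu)+\frac{Cm}{L^7}.
\end{equation}
Bounding the last sum by $|\cM|g(0)$ gives $g(\|u\|_2/K)\ge c$, so $\|u\|_2\le C$. Each non-exceptional row in $\cM\cap R$ then has $|\phi_i-x_i^Tu|\ge A\sqrt L/2$ and contributes at most $1/n$. By \eqref{eq:exc}, the right side of \eqref{eq:loc} is at most $CmL^{-7}$. Hence $\|u\|_2\le CL^{-7/2}<L^{-3}$.

\emph{Local convexity.} Let $J=\{i\in R\cap\cN:|\eps_i|\le2\}$. By Lemma~\ref{lem:quad}, \eqref{eq:R}, \eqref{eq:stein} and Condition~\ref{cond1}(B), the following event $\mathcal A$ has high probability: for all $h\in\UU$,
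\[
\sum_J\{1+(x_i^Th)^2\}\le Cm,\qquad \sum_J\rho''(\eps_i)(x_i^Th)^2\ge cm .
\]
Let $u$ be $2\bar s$-sparse with $\|u\|_2\le L^{-3}$. Non-exceptional rows have $|x_i^Tu|\le CL^{-5/2}$, and $\rho''$ is bounded and Lipschitz. On $\mathcal A$, \eqref{eq:exc} therefore gives
\begin{equation}\label{eq:convex}
\sum_J\rho''(\eps_i-x_i^Tu)(x_i^Th)^2\ge cm-CmL^{-5/2}-CQ(R)\ge cm/2 .
\end{equation}
With high probability $|\phi_i+\eps_i|>2$ on $R\setminus J$. Among those rows only the exceptional ones contribute to the Hessian at $\beta+u$, and they contribute $O(Q(R))$. So the same lower bound holds for the loss summed over all of $R$.

\emph{The fit on the true support.} Let $u^\circ$ minimize $F_\eps(u)=\sum_J\rho(\eps_i-z_i^Tu)$ over $u\in\mathbb R^\cS$ with $\|u\|_2\le L^{-3}$. Condition on $J$. The errors in $J$ are then independent Gaussian variables truncated to $[-2,2]$, the set $\mathcal A$ is symmetric, and $u^\circ$ is odd on $\mathcal A$. For $\eps,\eps'\in\mathcal A$ with minimizers $u,u'$, \eqref{eq:convex} and the first-order optimality inequalities give
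\[
cm\|u-u'\|_2^2\le\{\nabla F_\eps(u')-\nabla F_{\eps'}(u')\}^T(u'-u)\le C\sqrt m\,\|\eps-\eps'\|_2\|u-u'\|_2 .
\]
So $u^\circ$ is $C/\sqrt m$-Lipschitz on $\mathcal A$. Consequently each score $G_l=\sum_Jx_{il}\rho'(\eps_i-z_i^Tu^\circ)$ is odd and $C\sqrt m$-Lipschitz there. By Lemma~\ref{lem:odd}, with high probability
\[
\|u^\circ\|_\infty\le C\sqrt{L/m},\qquad |z_i^Tu^\circ|\le C\|z_i\|_2\sqrt{L/m}\ \ (i\le n),\qquad \max_{l\le p}|G_l|\le C\sqrt{m\log(np)} .
\]
In particular $\|u^\circ\|_2\le CL^{-7}$, so $u^\circ$ is interior and $G_\cS=0$. Also $|z_i^Tu^\circ|\le CL^{-3}$ on $R$. Hence the rows in $R\setminus J$ have absolute residuals above one at $b^\circ=\beta+u^\circ$, and $-G$ is the gradient of the full loss at $b^\circ$.

\emph{Selection.} Let $b$ be feasible, with support $\cS'$ and $\|b-\beta\|_2\le L^{-3}$. Local convexity and completing the square give
\[
F(b)-F(b^\circ)\ge\sum_{l\in\cS'\setminus\cS}\Big(\lambda-\frac{CG_l^2}m\Big)+\sum_{l\in\cS\setminus\cS'}\{cm(b^\circ_l)^2-\lambda\}+cm\sum_{l\in\cS\cap\cS'}(b_l-b_l^\circ)^2 .
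\]
By the choice of $A_0$ and $A$, this is positive unless $b=b^\circ$. Every other feasible $b$ has $F(b)>F(\beta)\ge F(b^\circ)$, by localization. So $\bt=b^\circ$ is the unique minimizer, which proves parts~1 and~2. By \eqref{eq:basic},
\begin{equation}\label{eq:pilot}
\|\bt-\beta\|_2\le CL^{-7},\qquad \max_\cN|\et_i-\eps_i|\le CL^{-13/2}.
\end{equation}

\emph{Retained cases.} We have $\#\{i\in\cC\cap R:|\eps_i|\le1/2\}\le\widehat m\le|J|$, so $cm\le\widehat m\le Cm$ with high probability. All rows in $\cN$ thus satisfy $\|z_i\|_2^2\le\widehat m$. A row in $\cM$ that satisfies this bound has $|\et_i|\ge(A-C)\sqrt L>\tau$. Clean cases have $|\et_i|\le C\sqrt L\le\tau$. This proves part~3. The last claim follows from \eqref{eq:pilot} and $P(|\eps_i|\le\tau+1)\le C\tau v_i^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Take $\sigma=1$. Given the errors, the labels are independent. So the best rule classifies each case by its own error, and its mistakes are independent. Each mistake has probability
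\[
\int\min\big\{P(v_i=1)\varphi,\ E(\varphi_{v_i};v_i>1)\big\}\ge2\varphi(1)K^{-1}E(v_i^{-1/2};v_i>1),
\]
where we restricted the integral to $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
From here on constants may depend on $A_0$. We work on the event of Theorem~\ref{thm:sel}. Since $|\eps_i|\le\tau+1$ on $H$, Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:H}
\sup_{h\in\UU}\sum_H\{1+(x_i^Th)^2\}\le Cm\sqrt L .
\end{equation}
On $\cN\setminus H$ we have $|\eps_i|\ge\tau-1/2$. Each function that we sum over $H$, here and in the next proof, is bounded by a polynomial times $n^Ke^{-t^2/(8K^2)}$. It is thus at most $n^{-B}$ for $|t|\ge\tau-1$, and sums over $H$ may be extended to $\cN$ with negligible error.

\emph{Scale and leverages.} With $V_i=1+\sigma^2v_i$, Gaussian convolution gives $E\varphi''(\eps_i)=-\varphi_*V_i^{-3/2}$ and $E\varphi^{(4)}(\eps_i)=3\varphi_*V_i^{-5/2}$. By \eqref{eq:pilot}, \eqref{eq:H} and Lemma~\ref{lem:quad},
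\[
\check\sigma^2=\frac{\sum_\cN V_i^{-5/2}\sigma^2v_i}{\sum_\cN V_i^{-5/2}}+O(L^{-6}),\qquad
\widehat\Sigma=(1+\sh^2)^{3/2}\sum_\cN V_i^{-3/2}z_iz_i^T+O(mL^{-6}),
\]
the latter in operator norm. The ratio is deterministic and lies in $[\sigma^2,\sigma^2+C\omega]$. This proves the claim on $\sh$. It follows that $\widehat\Sigma=\Sigma+o(m)$, which proves the claim on $\widehat c_i$.

\emph{Concentration of $T$.} We now rescale to $\sigma=1$, which changes thresholds and radii by bounded factors. Let $\varsigma\in[1,1+o(1)]$ be either value of $\sh$, and put
\[
\bar T(k)=\sum_\cN c_iE\gamma_k(\eps_i/\varsigma)=\int\gamma_k(t/\varsigma)f(t)\,dt .
\]
Since $|(\log\gamma_k)'(t)|\le1+2|t|$, \eqref{eq:pilot} shows that $T(k)=\{1+o(1)\}\sum_\cN c_i\gamma_k(\eps_i/\varsigma)+O(n^{1-B})$. The summands are non-negative and at most $CL\max_\cN c_i\le C\theta(k)/L^2$, by admissibility and \eqref{eq:theta}. Apply Bernstein's inequality on a grid of mesh $1/L$ in $\log k$, and interpolate using $|k\partial_k\log\gamma_k|\le2$. With high probability,
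\begin{equation}\label{eq:T}
T(k)=\{1+o(1)\}\bar T(k)+o\{\theta(k)\}\quad\text{uniformly on }[k_0,K^4].
\end{equation}

\emph{Contamination level.} Since $f(\varsigma t)\le\varphi(t)+\kappa\varphi_*$, \eqref{eq:theta} gives, for $k\ge\kappa$,
\begin{equation}\label{eq:Tbar}
\bar T(k)\le\varsigma\Big\{\theta(k)-(k-\kappa)\varphi_*\int\gamma_k\Big\}\le\varsigma\,\theta(k)\{1-4c_0(1-\kappa/k)\}.
\end{equation}
With \eqref{eq:T}, this proves the upper bound on $\kh$. For $\kh\ge\kappa-o(1)$ we may assume that $\kappa$ is bounded away from zero. Since $\mu\{1\}\to1$ and $0\le\kappa\varphi_*-f_\cV(t)\le Ct^2\omega$, dominated convergence gives $\bar T(k)=\theta(k)+\eta\kappa\varphi_*\int\gamma_k+o(1)$ at $k=(1-\eta)\kappa$, for each fixed $\eta\in(0,1)$. So $T(k)>\theta(k)$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the scaling $\sigma=1$. If $\kh$ is replaced by a deterministic value, denote that value by $k_0$. Put $\kappa_*=\max(\kappa,k_0)$. By passing to subsequences, we may assume that $\kappa_*$ is bounded away from zero or tends to zero.

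Let $e_i^o=y_i-x_i^T\bo$. Gaussian tail bounds and \eqref{eq:basic} show that \eqref{eq:pilot} also holds for $\bo$ and $e^o_i$ with high probability. Let $\mathcal G$ be the intersection of the high-probability events used so far and in part (a) below. For odd functions $g=(g_i)_{i\in\cN}$, define
\[
\Psi(g)=\Sigma^{-1/2}\sum_\cN z_ig_i(e_i^o),\qquad \|g\|_\mu^2=\sum_\cN c_iEg_i(\eps_i)^2 .
\]
A single function is read as a constant family. Lemma~\ref{lem:res} and the normal equations give
\begin{equation}\label{eq:Psi}
E\|\Psi(g)\|_2^2\le\{1+o(1)\}s\|g\|_\mu^2,\qquad \Psi(g^o)=0\ \text{ for }g_i^o(t)=t/v_i .
\end{equation}
The score function of \eqref{eq:step3} is $\psi_{\varsigma,k}(t)=tw_k(t/\varsigma)$ at $(\varsigma,k)=(\sh,\kh)$.

\emph{(a) Reduction to the score at the oracle.} For $\psi=\psi_{\varsigma,k}$ with $n^{-K}\le k\le K^4$, \eqref{eq:w} gives $|\psi'|+|k\partial_k\psi'|\le CL$, $|\psi''|\le CL^{3/2}$ and $\int\psi'^2\le CL^{5/2}$. Consider the Hessian $\sum_H\psi'(\eps_i-z_i^Tu)z_iz_i^T$ for $\|u\|_2\le CL^{-3}$. Replace $u$ by zero, and round $\log k$ to a grid of mesh $L^{-3}$. By \eqref{eq:exc} and \eqref{eq:H}, the change in operator norm is at most
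\[
C(L^{3/2}L^{-5/2}+L^{-2})m\sqrt L+CLQ(\cN)=o(m).
\]
Extend the sum to $\cN$ and apply Lemma~\ref{lem:quad} at each grid point. Uniformly, the Hessian equals $\sum_\cN E\psi'(\eps_i)z_iz_i^T+o(m)$. Now $E\psi'(\eps_i)=v_i^{-1}E\{\eps_i^2w_k(\eps_i/\varsigma)\}$ is non-negative, and it is at least $a(k)$ on $\cC$. Also $\sum_\cC z_iz_i^T\succeq(1-C\omega)\Sigma$. By Theorem~\ref{thm:cal}, the Hessian of \eqref{eq:step3} is therefore at least $\{a(\kappa_*)-o(1)\}\Sigma$ on the feasible ball.

That ball contains $\bo$, and clipping is inactive on it. So the minimizer is unique, and its first-order optimality inequality yields
\begin{equation}\label{eq:red}
\|\bh_\cS-\bo_\cS\|_\Sigma\le\frac{1+o(1)}{a(\kappa_*)}\big\{\|\Psi(\psi_{\sh,\kh})\|_2+n^{1-B}\big\}\quad\text{on }\mathcal G .
\end{equation}
To handle the randomness of $\kh$, note that $\|k\partial_k\psi_{\varsigma,k}\|_\mu^2\le\varsigma^2\bar T(k)$. For deterministic $k_-\le k_+$, Minkowski's inequality and \eqref{eq:Psi} give
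\begin{equation}\label{eq:chain}
\Big\{E\sup_{k_-\le k\le k_+}\|\Psi(\psi_{\varsigma,k}-\psi_{\varsigma,k_+})\|_2^2\Big\}^{1/2}\le C\sqrt s\int_{k_-}^{k_+}\sqrt{\bar T(k)}\,\frac{dk}k .
\end{equation}

\emph{(b) The case where $\kappa_*$ is bounded away from zero.} By Theorem~\ref{thm:cal}, $\kh\in[k_-,k_+]$ on $\mathcal G$, for some $k_\pm=\kappa_*+o(1)$. Put $\psi=\psi_{1,\kappa_*}$ and $a=a(\kappa_*)$. For both values of $\varsigma$, the right side of \eqref{eq:chain} is $o(\sqrt s)$, and $\|\psi_{\varsigma,k_+}-\psi\|_\mu\to0$ because $f$ is bounded. Moreover $\Psi(\psi)=\Psi(\psi-ag^o)$, and \eqref{eq:a} gives
\[
\|\psi-ag^o\|_\mu^2\le\int(\psi-at)^2\varphi+\kappa_*\varphi_*\int\psi^2+1-\mu\{1\}=a(1-a)+o(1).
\]
By \eqref{eq:Psi} and \eqref{eq:red}, the bound
\begin{equation}\label{eq:goal}
E\big(\|\bh_\cS-\bo_\cS\|_\Sigma^2;\mathcal G\big)\le s\,\mathcal E_n
\end{equation}
holds with $\mathcal E_n=\{1+o(1)\}r(\kappa_*)$. For an admissible floor, $\kappa_*=\kappa$ and $r(\kappa)\sim\Delta$ by Proposition~\ref{prop:size}(3).

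\emph{(c) The case $\kappa_*\to0$: the leading term.} Put $t_k=\sqrt{2\log(1/k)}$ and $t_*=t_{\kappa_*}-1$. Then
\begin{equation}\label{eq:one}
w_k(t/\varsigma)\ge w_k(t)\ge1-o(1)\qquad\text{for }|t|\le t_*,\ k\le2\kappa_* .
\end{equation}
Let $g_i^*(t)=t$ on $\cC$, and $g_i^*(t)=t\,1\{|t|\le t_*\}$ on $\cV$. With $j=1-\cI(\mu)$, \eqref{eq:jlow} and \eqref{eq:one} give
\[
j_*:=\sum_\cV c_i(1-1/v_i)^2E(\eps_i^2;|\eps_i|\le t_*)\le\{1+o(1)\}j .
\]
Since $v_i^{-2}E(\eps_i^2;|\eps_i|>t_*)\le v_i^{-2}E|\eps_i|^3/t_*\le Cv_i^{-1/2}/t_*$, it follows that
\begin{equation}\label{eq:lead}
\|g^*-g^o\|_\mu^2\le\{1+o(1)\}j+o(\kappa).
\end{equation}
Treating $v_i\ge2$ and $v_i<2$ separately also gives $\int_{|t|\le t_*}t^2f_\cV\le4j_*+3\kappa$. Hence
\[
M_*:=\kappa_*+\int_{|t|\le t_*}(1+t^2)f_\cV\le C(j+\kappa_*).
\]

\emph{(d) The case $\kappa_*\to0$: the remainder.} Fix either value of $\varsigma$. Let $k_+$ be the smallest number in $[k_0,K^4]$ such that $\bar T\le(1-c_0)\theta$ on $[k_+,K^4]$. Define $k_-$ in the same way, with $2\theta$ in place of $(1-c_0)\theta$. By \eqref{eq:Tbar}, $k_-\le k_+\le2\kappa_*$. On $\mathcal G\cap\{\sh=\varsigma\}$ we have $\kh\in[k_-,k_+]$. For the data-driven rule this follows from \eqref{eq:T}. For a deterministic value $k_0\ge\kappa$ it holds because $k_-=k_0$. By \eqref{eq:theta}, the right side of \eqref{eq:chain} is at most $C\sqrt{s\theta(k_+)}$.

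Let $k\in[k_+,e^{-2}]$. We have $\gamma_k\ge ct_k^2$ on $[t_k-1/t_k,t_k]$, so monotonicity of $f_\cV$ gives
\[
c\,t_kf_\cV(\varsigma t_k)\le\bar T(k)\le\theta(k)\le Ckt_k .
\]
Hence $f_\cV(\varsigma t)\le C\max(k_+,e^{-t^2/2})$ for all $t\ge2$. Writing $w(t)=w_{k_+}(t/\varsigma)$, we obtain
\begin{equation}\label{eq:tail}
w(t)f_\cV(t)\le Ce^{-t^2/(2\varsigma^2)}\qquad\text{for }|t|\ge2\varsigma .
\end{equation}
We claim that
\begin{equation}\label{eq:edge}
\int_{|t|\le t_*}(1+t^2)(1-w)f_\cV+\int_{|t|>t_*}(1+t^2)wf_\cV=o(M_*).
\end{equation}
The first integral is $o(M_*)$ by \eqref{eq:one}. Fix $\eta\in(0,1)$. By monotonicity, the range $t_*<|t|\le(1+\eta)t_*$ contributes at most $C\eta t_*^3f_\cV(t_*)\le C\eta M_*$. The range $|t|>(1+\eta)t_*$ contributes $o(\kappa_*)$ by \eqref{eq:tail}, since $\varsigma\to1$. Letting $\eta\to0$ proves the claim.

Suppose that $k_+>k_0$. Then $\bar T(k_+)=(1-c_0)\theta(k_+)$ by continuity. By \eqref{eq:theta}, the clean cases contribute at most $\varsigma(1-4c_0)\theta(k_+)$ to $\bar T(k_+)$. By \eqref{eq:edge}, the VIOM cases contribute $o(M_*)$. So $\theta(k_+)=o(M_*)$. Whether or not $k_+>k_0$, we have $\theta(k_+)\le\theta(k_0)+o(M_*)$. Finally, \eqref{eq:theta} on $\cC$ and \eqref{eq:edge} on $\cV$ give
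\[
\|\psi_{\varsigma,k_+}-g^*\|_\mu^2\le C\theta(k_+)+o(M_*).
\]
Combine this with \eqref{eq:Psi} and \eqref{eq:chain}, and sum over the two values of $\varsigma$. As $\theta(k_0)=o(k_0\ell_{k_0})$,
\[
E\big\{\|\Psi(\psi_{\sh,\kh})-\Psi(g^*)\|_2^2;\mathcal G\big\}=s\cdot o(j+\kappa+k_0\ell_{k_0}).
\]
Now use $\Psi(g^*)=\Psi(g^*-g^o)$, \eqref{eq:lead}, \eqref{eq:red}, $a(\kappa_*)\to1$ and $j\le\Delta$. This proves \eqref{eq:goal} with $\mathcal E_n$ as in \eqref{eq:En}. The inequality in \eqref{eq:En} and the bound for a deterministic value follow from Proposition~\ref{prop:size}, because $r$ is increasing and $r(k)\asymp k\ell_k^{3/2}$.

\emph{(e) Orthogonality to the oracle.} Consider an idealized procedure that deletes the rows in $\cM$, uses $R\setminus\cM$ in place of $R$, sets $\widehat\cS=\cS$, minimizes the unpenalized loss in \eqref{eq:step1} over $\mathbb R^\cS$, and omits clipping. Deleting rows can only increase that loss, since $\rho\le0$, and on $\mathcal G$ the deletion leaves its value at $\bt$ unchanged. Also, no vector in $\mathbb R^\cS$ has a larger penalty than $\bt$. So on $\mathcal G$ the idealized procedure has the same unique minimizers as ours, and it returns $\bh$.

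Let $D$ be its output minus $\bo$, provided that all its steps are defined, its minimizers are unique and this difference has norm at most one. Otherwise let $D=0$. Then $\bh=\bo+D$ on $\mathcal G$. The statistic $D$ is odd in $(y_i)_{i\in\cN}$, and it is unchanged when $z_i^Tb$ is added to each $y_i$. It is thus an odd function of the oracle residuals. Hence $ED=0$ and $D$ is independent of $\bo$, so
\[
E\|\bo+D-\beta\|^2=E\|\bo-\beta\|^2+E\|D\|^2
\]
in both norms of the theorem.

Finally, $P(\mathcal G^c)=O(n^{-B})$, $\|\bh-\beta\|_2\le Cn^{K+1/2}$, $\|D\|_2\le1$, and $\bo-\beta$ is Gaussian with bounded moments. So $\mathcal G^c$ contributes $O(n^{-K-2})$ to each expectation in the theorem. This proves part~1. Since $k_0\ge n^{-K}$, these contributions can be absorbed in $\mathcal E_n$, and \eqref{eq:goal} gives the bounds in the $\Sigma$-norm. The Euclidean bound follows because $\Sigma$ has condition number at most $K^4$. For the default floor $sk_0\ell_{k_0}=O(1/L)$, which gives the last assertion of part~3.
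\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(1)]
\emph{Good draws.} Apply Lemma~\ref{lem:quad} to the outlier-free configuration, with $\xi_i$ equal to $1\{v_i=1\}$, $v_i^{-1/2}1\{v_i>1\}$ and $v_i^{-1}1\{v_i>1\}$. Apply Lemma~\ref{lem:count} to the indicators $1\{v_i=1,|x_i^Tu|\ge1/K_0\}$. Call a draw \emph{good} if all the resulting deviations are at most $nL^{-6}$. Bad draws have probability smaller than any power of $n$.

Since $P(v_i=1)\ge1/(K_0L)$, a good draw has $m\sim nP(v_i=1)$ and satisfies Conditions List~\ref{cond1} when $K$ is large. Writing $\mu$ for its profile, it also satisfies
\begin{equation}\label{eq:good}
\begin{gathered}
\|\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}-I_s\|=o(1),\qquad c_i=\{1+o(1)\}\bar c_i,\\
\kappa(\mu)=\kappa(\mu_0)+o(1),\qquad \omega\le C(1-\mu_0\{1\})+o(1).
\end{gathered}
\end{equation}
For every draw, the eigenvalues of $\Sigma$ lie in $[n^{-3K_0},K_0n]$. Replacing $b_\cS$ by zero when its norm exceeds a large power of $n$ therefore cannot increase the loss, and we make this replacement. All variables in the risk calculations below then have polynomially bounded moments, so bad draws are negligible. Indeed, $j=1-\cI(\mu_0)$ satisfies $cn^{-K_0}\le c\kappa(\mu_0)\le j\le1-c$ by Proposition~\ref{prop:size}(1).

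\emph{A nearly flat prior.} Give $\beta_\cS$ the product squared-cosine density $q$ on its cube. It vanishes on the boundary and has Fisher information $Cn^{-2K}I_s$. Expectations now include $\beta$ and $v$. Put $W_i=1/v_i$, $\Xi=\bo_\cS-\beta_\cS$ and $D=b_\cS-\bo_\cS$. For random vectors write $\langle X,Y\rangle=EX^T\Sigma Y$ and $|X|^2=\langle X,X\rangle$, so that $|\Xi|^2=s$.

Given $W$, the score for $\beta_\cS$ is $\Sigma\Xi$. Integration by parts gives $E(\Sigma\Xi+\nabla\log q\mid y,W)=0$. Since $D$ is a function of $(y,W)$,
\begin{equation}\label{eq:flat}
|\langle D,\Xi\rangle|\le Cn^{-K}(E\tr\Sigma^{-1})^{1/2}|D|=o(\sqrt{sj})\,|D| .
\end{equation}

\emph{The missing score.} Let $\bar W_i=E(W_i\mid\eps_i)$ and $U=\sum_iz_i\eps_i(W_i-\bar W_i)$. Then $E(U\mid y,\beta)=0$. As $D+\Xi$ is a function of $(y,\beta)$, we get $EU^TD=-EU^T\Xi$. By \eqref{eq:jmin}, $E\{\eps_i^2\var(W_i\mid\eps_i)\}=j/|\mu_0|$. Thus $EUU^T=j\bar\Sigma$, and \eqref{eq:good} gives $|\Sigma^{-1}U|^2=\{1+o(1)\}sj$.

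Given $W$, the errors are independent and symmetric. Hence
\[
EU^T\Xi=s\,E\sum_ic_id_i,\qquad d_i=E\{\eps_i^2W_i(W_i-\bar W_i)\mid W_i\},\qquad Ed_i=j/|\mu_0| .
\]
We show that $E|d_i|\le Cj/|\mu_0|$. Let $\alpha_i=P(W_i=1\mid\eps_i)$. Then $1-\bar W_i\le1-\alpha_i$, and the gap in the support of $\mu_0$ gives $\alpha_i(1-\alpha_i)\le C\var(W_i\mid\eps_i)$. Also $d_i\le W_i$ always. Therefore
\[
E(d_i)_+\le E\{\eps_i^2\alpha_i(1-\alpha_i)\}+E(W_i;W_i<1)\le\{Cj+\kappa(\mu_0)\}/|\mu_0|\le Cj/|\mu_0| ,
\]
and $E|d_i|\le2E(d_i)_+$ because $Ed_i\ge0$. Since $\sum_i\bar c_i=|\mu_0|$, \eqref{eq:good} now yields $EU^T\Xi=\{1+o(1)\}sj$.

\emph{Conclusion.} Put $Y=j\Xi-\Sigma^{-1}U$. The moments above give $|Y|^2=\{1+o(1)\}sj(1-j)$. By \eqref{eq:flat} and Cauchy--Schwarz,
\[
\{1+o(1)\}sj=-EU^TD=\langle D,Y\rangle-j\langle D,\Xi\rangle\le\{1+o(1)\}\sqrt{sj(1-j)}\,|D| .
\]
So $|D|^2\ge\{1-o(1)\}s\Delta(\mu_0)$. Using \eqref{eq:flat} again,
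\begin{equation}\label{eq:bayes}
s^{-1}|D+\Xi|^2\ge1+\{1-o(1)\}\Delta(\mu_0).
\end{equation}
The left side is the prior average of $E_v\SMSE(b)$, which proves the lower bound. Since $\Delta(\mu_0)\ge c\kappa(\mu_0)$, the risk can tend to one only if $\kappa(\mu_0)\to0$. Conversely, $\kappa(\mu_0)\to0$ implies $\mu_0\{1\}\to1$. Theorem~\ref{thm:main}, with the default floor, then gives $\SMSE(\bh)\le1+o(1)$ on good draws. This is uniform, because that theorem holds along every sequence of configurations. Bad draws are negligible because $\bh$ is clipped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(2)]
By \eqref{eq:good}, the floor is admissible on good draws and Theorem~\ref{thm:main} applies. We have $\mu\le\{1+o(1)\}\sum_i\bar c_i\delta_{v_i}$ on those draws, and $E_v\sum_i\bar c_i\delta_{v_i}=\mu_0$. Insert the minimizer for $\mu_0$ in \eqref{eq:jmin}. This gives
\[
E_v\{1-\cI(\mu);\text{good}\}\le\{1+o(1)\}j,\qquad E_v\{\kappa(\mu);\text{good}\}\le\{1+o(1)\}\kappa(\mu_0).
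\]
Also $k_0\ell_{k_0}\le C\kappa(\mu_0)\le Cj$. If $\kappa(\mu_0)\to0$, then $\cI(\mu)\to1$ uniformly on good draws, and averaging \eqref{eq:En} gives the upper bound. If $\kappa(\mu_0)$ is bounded away from zero, Proposition~\ref{prop:size}(3) and \eqref{eq:good} give $\Delta(\mu)=\Delta(\mu_0)+o(1)$, with the same conclusion. Part~1 supplies the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}(3)]
The upper bound is the last assertion of Theorem~\ref{thm:main}. For the lower bound fix $\eta\in(0,1/2)$. Put $k'=(1-\eta)k$, $v=\{L/(2k')\}^2$ and
\[
\mu_0=\{1-L/(2v)\}\delta_1+(L/2)\delta_v .
\]
This profile meets the assumptions of part~1, with $\kappa(\mu_0)=k'$. By Proposition~\ref{prop:size}(3), $\Delta(\mu_0)\sim r(k')$. Good draws lie in $\Theta(k)$, since they have $\kappa(\mu)\le v^{-1/2}\sum_ic_i=\{1+o(1)\}k'$ and $\omega\le K/\sqrt v=O(1/L)$. Bad draws are negligible in \eqref{eq:bayes}. So the minimax risk is at least $1+\{1-o(1)\}r(k')$. Finally, $w_k\le w_{k'}\le w_k/(1-\eta)$ and \eqref{eq:a} give $r(k')\ge(1-\eta)^2r(k)$. Let $\eta\to0$.
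\end{proof}

\section*{Appendix B: Technical Details}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{B.1 Integrals of the Weight Function}

Let $k>0$ be bounded above. Direct calculation gives
\begin{equation}\label{eq:w}
(1-w_k)\varphi=k\varphi_*w_k,\qquad w_k'=-tw_k(1-w_k),\qquad k\partial_kw_k=-w_k(1-w_k).
\end{equation}
We have $w_k\ge c$ for $t^2\le2\ell_k$, and $w_k\le\min(1,k^{-1}e^{-t^2/2})$ everywhere. Hence
\begin{equation}\label{eq:mom}
\int|t|^qw_k^l\asymp\ell_k^{(q+1)/2}\qquad\text{for fixed }q\ge0,\ l\ge1 .
\end{equation}
The first identity in \eqref{eq:w} gives
\begin{equation}\label{eq:a}
1-a(k)=k\varphi_*\int t^2w_k,\qquad \int t^2w_k^2\,(\varphi+k\varphi_*)=a(k).
\end{equation}
Let $t_k=\sqrt{2\log(1/k)}$. As $k\to0$, $w_k(t_kx)\to1\{|x|<1\}$ almost everywhere, and dominated convergence gives $\int t^2w_k\sim2t_k^3/3$. So $r(k)\sim\frac4{3\sqrt\pi}k\log^{3/2}(1/k)$.

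Integration by parts gives $\int t^2w_k(1-w_k)=\int w_k$ and $\int t^2w_k^2(1-w_k)^2=\int(w_k^2/2-w_k^3/3)$. Both are of order $\ell_k^{1/2}$. Since $\theta(k)=k\varphi_*\int(1+t^2)w_k^2(1-w_k)$, there is $c_0\in(0,1/4)$ such that
\begin{equation}\label{eq:theta}
\theta(k)\asymp k\ell_k^{1/2},\qquad k\varphi_*\int\gamma_k\ge4c_0\theta(k),\qquad \int t^2(1-w_k)^2\varphi\le C\theta(k).
\end{equation}

\subsection*{B.2 Concentration and Moment Bounds}

\begin{lemma}\label{lem:quad}
Assume Conditions~\ref{cond1}(A) and (B). Let $\xi_i$, $i\in\cN$, be independent with $|\xi_i|\le b$ and $E\xi_i^2\le b^2v_i^{-1/2}$. With high probability,
\[
\Big|\sum_\cN(\xi_i-E\xi_i)\Big|+\sup_{u\in\UU}\Big|\sum_\cN(\xi_i-E\xi_i)(x_i^Tu)^2\Big|\le CbmL^{-13/2}.
\]
\end{lemma}

\begin{proof}
On each support, the supremum of the quadratic form is at most twice its maximum on a $1/4$-net. The union of these nets has at most $(9p)^{2\bar s}$ points. At each of them, replace $(x_i^Tu)^2$ by $\min\{(x_i^Tu)^2,KL\}$, at a cost of at most $2bQ(\cN)$. The new sum has variance at most $b^2K^2Lm$ and terms bounded by $2bKL$. Bernstein's inequality at level $t=C\bar s\log(np)\le CmL^{-14}$ bounds it by $Cb(\sqrt{Lmt}+Lt)$ at all net points. The first sum is bounded by Bernstein's inequality directly.
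\end{proof}

\begin{lemma}\label{lem:count}
Let $\xi_1,\dots,\xi_n$ be independent and $t\ge1$. Consider a pointwise measurable family of tuples $(g_i)$ of $\{0,1\}$-valued functions with $\sum_iEg_i(\xi_i)\le\nu$. Suppose that for each realization the vectors $(g_i(\xi_i))_{i\le n}$ take at most $e^t$ values. With probability at least $1-e^{-t}$,
\[
Z:=\sup\Big|\sum_i\{g_i(\xi_i)-Eg_i(\xi_i)\}\Big|\le C(\sqrt{\nu t}+t).
\]
\end{lemma}

\begin{proof}
Symmetrization and the maximal inequality for finitely many Rademacher sums give $EZ\le C\sqrt{t(\nu+EZ)}$. So $EZ\le C(\sqrt{\nu t}+t)$. Talagrand's inequality for independent, not necessarily identically distributed variables \citep[Theorem~1.1]{klein} applies to centered summands bounded by one with total variance at most $\nu$. It gives $P(Z\ge EZ+x)\le\exp\{-x^2/(2\nu+4EZ+3x)\}$, and the claim follows.
\end{proof}

\noindent
In our applications the indicators are determined by the signs of $2n$ affine functions of a sparse vector and one scalar. Counting supports and faces of hyperplane arrangements shows that $t=C\bar s\log(np)$ is allowed.

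\begin{lemma}\label{lem:odd}
Let $\xi$ have independent symmetric coordinates with values in $[-2,2]$ and densities at least $c$ there. Let $g$ be real-valued, odd and $b$-Lipschitz on a symmetric set $\mathcal A$. Then $P\{\xi\in\mathcal A,\ |g(\xi)|>Cb\sqrt t\}\le2e^{-t}$ for $t>0$, where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
Extend $g$ to the $b$-Lipschitz function $\widetilde g(x)=\inf_{x'\in\mathcal A}\{g(x')+b\|x-x'\|_2\}$. Its odd part agrees with $g$ on $\mathcal A$, is $b$-Lipschitz, and has mean zero. The quantile transform writes each coordinate of $\xi$ as a $(\varphi_*/c)$-Lipschitz function of a standard Gaussian variable. Gaussian concentration completes the proof.
\end{proof}

\begin{lemma}\label{lem:res}
Let $\sigma=1$ and $h=s\max_\cN c_i<1$. For odd functions $g_i$,
\[
E\Big\|\Sigma^{-1/2}\sum_\cN z_ig_i(y_i-x_i^T\bo)\Big\|_2^2\le(1-h)^{-3/2}\,s\sum_\cN c_iEg_i(\eps_i)^2 .
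\]
\end{lemma}

\begin{proof}
Let $e_i^o=y_i-x_i^T\bo$. The covariance of the Gaussian vector $(e_i^o/\sqrt{v_i})_{i\in\cN}$ is an orthogonal projection with diagonal entries in $[1-h,1]$. Its correlation matrix $\Gamma$ thus satisfies $\Gamma\preceq(1-h)^{-1}I$. By the Schur product theorem, so does each entrywise power of $\Gamma$.

Expand $g_i(e_i^o)$ in orthonormal Hermite polynomials of the standardized $e_i^o$, with coefficients $b_{il}$. There is no constant term, because $g_i$ is odd. The left side of the claim equals
\[
\sum_{l\ge1}\sum_{i,i'}\Gamma_{ii'}^l\,b_{il}b_{i'l}\,z_i^T\Sigma^{-1}z_{i'}\le(1-h)^{-1}s\sum_\cN c_iEg_i(e_i^o)^2 .
\]
The density of $e_i^o$ is at most $(1-h)^{-1/2}\varphi_{v_i}$, which gives the result.
\end{proof}

\subsection*{B.3 Gaussian Designs}

Fix the partition and the variances, and draw the rows in $\cN$ independently from $N(0,\Omega)$, where the eigenvalues of $\Omega$ are bounded away from zero and infinity. Suppose that $t=\bar s\log(np)=o(mL^{-14})$, $|\cM|\le(1-c)m$ and $\sum_\cV v_i^{-1/2}=O(m)$. The following statements hold with probability tending to one.

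The Gaussian bound on the largest singular value, with a union bound over row sets and supports, gives $\sum_I(x_i^Tu)^2\le C(|I|L+t)$ for all $I\subseteq\cN$ and $u\in\UU$. Hence $Q(\cN)\le Ct$ for $K\ge C$, which gives Condition~\ref{cond1}(A). Since $P(|x_i^Tu|<1/K)\le C/K$, Lemma~\ref{lem:count} gives the first inequality in Condition~\ref{cond1}(B) for large $K$. The second follows from Bernstein's inequality for weighted chi-square sums, applied on the nets used in Lemma~\ref{lem:quad}.

\end{document}
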